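# A convolution-based approximation scheme for multi-task offloading with limited subchannels

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-task mobile edge computing (MEC), each device may offload one of its tasks, at most $K$ devices may transmit, and the server has limited capacity. Liu and Liu gave an approximation scheme for the maximum energy saving whose running time has an exponent that grows with $1/\epsilon$. For integer data, we give a randomized $(1-\epsilon)$-approximation that runs in time $\tilde O(T+\Gamma\epsilon^{-\rho})$ and never violates a constraint. Here $T$ is the number of tasks, and $\rho$ is any exponent achievable for $(\min,+)$-convolution, such as $1.834$. The factor $\Gamma$ is at most $K$, and at most the ratio of the largest to the smallest positive saving of a task. When that ratio is bounded, the time is $\tilde O(T+\epsilon^{-1.834})$ for every $K$. We also approximate the minimum total energy, with all deadlines enforced, within $1+\epsilon$ in time $\tilde O(T+K\epsilon^{-\rho})$. The main tool is a rule for merging partial solutions whose rounding error does not grow with the number of merges on a level of the recursion.

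**Keywords:** Mobile edge computing, Computation offloading, Multiple-choice knapsack, Cardinality constraint, Fully polynomial time approximation scheme

## Introduction

A mobile device can spare its battery by sending a task to a nearby edge server. Devices compete both for the server's processor and for a limited number of wireless subchannels. When each device holds several tasks, the allocator must choose which devices transmit and which task each of them sends.

Liu and Liu [1] formulated this as multi-task allocation in mobile edge computing (MAMEC). Their main theorem concerns the energy saved by offloading. It gives a $(1-\epsilon)$-approximation in time $O(T^q(K-q)^3)$, where $q=\min\{\lceil 1/\epsilon\rceil-1,K\}$. They considered a fully polynomial time approximation scheme (FPTAS) impossible unless $P=NP$. However, the saving problem is a budgeted laminar matroid problem, so the later FPTAS of Doron-Arad et al. [2] solves it in time $O(T^5/\epsilon^2)$.

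The remaining question is how fast an FPTAS can be. Suppose that $(\min,+)$-convolution of length $n$ takes time $\tilde O(n^\rho)$. Then ordinary knapsack can be approximated in time $\tilde O(T+\epsilon^{-\rho})$ [3], and one may take $\rho=1.834$ [4]. With a cardinality constraint, the bound of Li et al. [5] is $\tilde O(T+\min\{K,1/\epsilon\}^2/\epsilon^2)$, and it allows only one task per device.

We obtain the exponent $\rho$ with both multiple tasks and limited subchannels. Our results assume integer data, and our algorithms are randomized.

- We approximate the maximum saving $OPT$ within $1-\epsilon$ in time $\tilde O(T+\Gamma\epsilon^{-\rho})$ (Theorem 3), where
$$\Gamma=\min\left\{\frac{K E_{\max}}{OPT},\ \frac{E_{\max}}{E_{\min}}\right\}\in[1,K].$$
Here $E_{\max}$ and $E_{\min}$ are the largest and smallest positive savings of tasks that fit on the server. The dependence on $1/\epsilon$ is truly subquadratic whenever $\Gamma\le\epsilon^{-0.16}$. With naive convolution, the time is $\tilde O(T+\Gamma/\epsilon^2)$.
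- We approximate the full MAMEC program, which minimizes total energy subject to all deadlines, within $1+\epsilon$ in time $\tilde O(T+K\epsilon^{-\rho})$ (Theorem 4). The guarantee in [1] covers neither this objective nor devices that are forced to offload.
- We show that all merges on one level of a recursion tree can use nearly the accuracy of a single merge, however many of them there are (Lemma 4).

We do not remove the factor $\Gamma$. It can be of order $K$ when a few tasks account for much of the saving.

## Related Work

For one task per device, the saving problem is knapsack with a cardinality constraint. Caprara et al. [6] gave an $O(TK^2/\epsilon)$ dynamic program, which extends directly to several tasks per device and remains preferable when $TK$ is small compared with $\epsilon^{1-\rho}$. Mastrolilli and Hutter [7] and Li et al. [5] made the dependence on $T$ additive. Our bound improves that of [5] whenever $\Gamma\le\epsilon^{-2}$.

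Other work omits the cardinality constraint. Chan [8] approximated knapsack by merging profit functions along a tree. Chen et al. [9] and Mao [10] reached time $\tilde O(T+\epsilon^{-2})$. Alman and Vassilevska Williams [11] found the first truly subquadratic algorithm for $(\min,+)$-convolution, and Chen et al. [3] transferred every convolution exponent to knapsack. Bringmann et al. [12] approximated minimum-cost multiple-choice knapsack with $N$ classes in time $\tilde O(T+N/\epsilon^2)$. Table 1 compares these bounds.

Several of our ingredients come from earlier work:

- The reference solution uses the Lagrangian exchange argument of Ravi and Goemans [13].
- Two-level color coding is due to Bringmann [14].
- Random partitions were used to shorten knapsack tables in [10, 15], and for exact multiple-choice knapsack by Vaughn [16].
- Keeping representatives on both sides of a solution underlies the subset sum scheme of Bringmann and Nakos [17], and Mao [10] used convex hulls to limit accumulated error in knapsack.
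- Our pairwise rounding is a form of pipage rounding [18].

To our knowledge, the new step is to use a sequence of increasingly wide profit cells with increasingly fine price grids, so that each absorbs the rounding of the next.

**Table 1** Approximation schemes for the saving problem and related problems

| Reference | Multi-task | Subchannel limit | Running time |
|---|---|---|---|
| [1] | √ | √ | $O(T^q(K-q)^3)$ |
| [2] | √ | √ | $O(T^5/\epsilon^2)$ |
| [6] | × | √ | $O(TK^2/\epsilon)$ |
| [5] | × | √ | $\tilde O(T+\min\{K,1/\epsilon\}^2/\epsilon^2)$ |
| [12] (minimum cost) | √ | × | $\tilde O(T+N/\epsilon^2)$ |
| [3] | × | × | $\tilde O(T+\epsilon^{-\rho})$ |
| This paper (randomized) | √ | √ | $\tilde O(T+\Gamma\epsilon^{-\rho})$, $\Gamma\le K$ |

### Organization

The next section states the model. The section after it presents the algorithms and proves their properties, and the last section lists open questions. Our results are analytical, and we report no simulations.

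## Problem Formulation

### System Model

We use the model of [1]. There are $N$ devices with $T\ge N$ tasks in total, and $K$ subchannels, where $1\le K\le N$. Device $i$ has processing capacity $f_i^l$, and the server has capacity $f^r$. Task $j$ of device $i$ uses energy $E_{ij}^l$ locally and $E_{ij}^r$ when offloaded. Its saving is $E_{ij}^s=E_{ij}^l-E_{ij}^r$.

To meet its deadline, the task needs a processing rate of at least $d_{ij}^l$ locally or $d_{ij}^r$ remotely. Energy does not depend on the assigned rate, so we assign these least rates. A task whose upload alone exhausts its deadline cannot be offloaded.

All energies, rates and capacities are positive integers of size at most $M$, and $0<\epsilon<1$. The notation $\tilde O$ hides factors polynomial in $\log(TM/\epsilon)$.

The $(\min,+)$-convolution of sequences $a,b$ is given by $c_t=\min_{i+j=t}(a_i+b_j)$. We fix any $\rho\in[1,2]$ for which this can be computed deterministically on integer sequences of length $n$ in time $\tilde O(n^\rho)$, up to a polynomial factor in the bit length of the entries. The value $\rho=2$ is trivial. The value $\rho=1.834$ holds in this sense by an algorithm of Liu, as recorded by Zhou [4, Section 1.1 and Lemma 3.9]. Infinite entries and minimizing pairs are handled within the same bound [3, Lemma 2.1], and negating the entries gives $(\max,+)$-convolution.

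### Mathematical Formulation

Let $x_{ij}=1$ mean that task $j$ of device $i$ is offloaded. The program IP-MAMEC is

$$\min\ \sum_{i,j}\big(x_{ij}E_{ij}^r+(1-x_{ij})E_{ij}^l\big)\tag{1}$$

subject to

$$\sum_j d_{ij}^l(1-x_{ij})\le f_i^l\quad\forall i,\tag{2}$$

$$\sum_{i,j}d_{ij}^rx_{ij}\le f^r,\qquad \sum_{i,j}x_{ij}\le K,\qquad \sum_jx_{ij}\le1\quad\forall i,\qquad x_{ij}\in\{0,1\}.\tag{3}$$

The *saving problem*, which is the subject of the main theorem of [1], maximizes $\sum_{i,j}x_{ij}E_{ij}^s$ subject to (3).

We treat both problems in a common form. Each device has a set of *options*. An option has a profit $p$, a weight $w$ (its demand on the server), and a count $k\in\{0,1\}$. A device has at most one option with $k=0$, called its *idle* option. We add $K$ dummy devices, each with an idle option and an option with $k=1$, both of zero profit and weight.

A *selection* on a set of devices picks one option for each of them, and $p,w,k$ extend to selections by addition. A selection on all devices is *balanced* if $k=K$. It is *feasible* if, in addition, $w\le f^r$. Because of the dummies, $k=K$ expresses the original inequality. We write $OPT$ for the largest feasible profit, and $P$ for the largest profit difference between two options of one device.

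In the saving problem, we delete tasks that have nonpositive saving or cannot be offloaded even alone. Every remaining task is an option with profit $E_{ij}^s$, and idle options have profit zero. In IP-MAMEC, the options of a device are its choices that satisfy (2), and the profit is minus the energy that the device uses.

In each problem, all profits have the same sign. Two selections on the same devices differ by at most $H=TM$ in profit and in weight.

## MAMEC Allocation Algorithm

The saving problem is solved by the procedure FPTAS-ALLOC described below. For IP-MAMEC, Algorithm 1 first discards options that are too expensive to be useful, using the reference procedure of Lemma 1.

**Algorithm 1** FPTAS-MAMEC

1. Construct the options of IP-MAMEC.
2. For $D=1,2,4,\dots,2^{\lceil\log_2H\rceil}$, run the reference procedure on the options of energy at most $D$.
3. If no run finds a feasible selection, report infeasibility. Otherwise let $\hat E$ be the least total energy found.
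4. Delete all options of energy greater than $\hat E$, and return the result of FPTAS-ALLOC.

### FPTAS-ALLOC: Allocation Algorithm of FPTAS-MAMEC

The procedure has three phases: reference allocation, random grouping, and merging.

**Reference allocation.** Lemma 1 either settles the instance or provides a feasible selection $B$ and a price $\lambda>0$ for server capacity. Set

$$V=2|p(B)|+2P,\qquad \delta=\epsilon V/32.$$

If $\delta\ge2P$, return $B$. Otherwise, subtract from each option the values $p,w,k$ of the option that $B$ uses on the same device. In the remaining phases and in Lemmas 2–4, $p,w,k$ denote these differences. Thus balanced means $k=0$, and the capacity becomes $W$, the capacity that $B$ leaves unused. A device is *changed* in a selection if its option differs from that in $B$. Put $\phi=p-\lambda w$.

**Random grouping.** Let $L=\lceil\log_2(100T^2)\rceil$. Let $m$ and $s$ be the least powers of two with $m\ge2K$ and $s\ge4L^2$, and put $h=\log_2(ms)$.

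Assign the devices independently and uniformly to $m$ *buckets*, which form the leaves of a complete binary *upper tree*. For each bucket, make $L$ independent *trials*. A trial assigns the devices of the bucket independently and uniformly to the leaves of a complete binary tree with $s$ leaves.

For a node $u$ of the upper tree, let $\alpha_u$ be the fraction of buckets below it. For a node of a trial, put $\alpha_u=1/m$. Define

$$C_u=2\sqrt{\alpha_uKL}+2L,\qquad X_u=2\sqrt{\alpha_uPVL}+(2L+20h)P.$$

The restriction of a selection $S$ to the devices of $u$ is written $S_u$.

**Merging.** Let $J\ge0$ be the least integer for which $\gamma=P2^{-J}$ satisfies

$$6h(J+1)\gamma\le\delta.\tag{4}$$

For each *resolution* $\ell=0,\dots,J$, define a cell width and a price accuracy by

$$g_\ell=2^\ell\gamma,\qquad \eta_\ell=2^{-\ell-1}.$$

In particular, $g_J=P$ and $\eta_\ell g_\ell=\gamma/2$. Put $\phi_\ell=p$ for $\ell<J$, and $\phi_J=\phi$. With $z$ the least integer such that $2^z>2H^2$, the price grid is

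$$\Theta_\ell=\{0\}\cup\{\pm2^a(1+i\eta_\ell):\ a,i\in\mathbb Z,\ |a|\le z,\ 0\le i<1/\eta_\ell\}.$$

Each node stores a list of selections on its devices, with exact totals. At resolution $\ell$, a selection has *index* $(k,\lfloor p/g_\ell\rfloor)$. At an internal node, consider all unions of one selection from each child's list. A *class* consists of the unions whose two indices have a given sum. Members of a class have the same count, and their profits differ by less than $2g_\ell$.

For every $\ell$, every class at resolution $\ell$, and every $\theta\in\Theta_\ell$, we keep one member maximizing $\phi_\ell-\theta w$. These members are the *candidates* of the node. Doubling the cell width halves the number of classes and doubles the number of prices, so every resolution has about the same total size.

**Algorithm 2** FPTAS-ALLOC

1. Perform the reference allocation, and stop if it settles the instance or returns $B$.
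2. Draw the buckets and trials.
3. At each leaf of a trial, list all selections with at most one changed device.
4. Process the nodes bottom-up. At an internal node $u$, list the candidates with $|k|\le C_u$ and $|p|\le X_u$. At a bucket, take the union of the lists at the roots of its trials.
5. Return the most profitable feasible selection among $B$ and the list at the root of the upper tree.

### Properties

**Lemma 1** *In time $\tilde O(T)$, one can report infeasibility, find an optimal selection, or find a feasible $B$ and a fraction $\lambda>0$ with the following properties. The numerator and denominator of $\lambda$ are at most $H$, the selection $B$ maximizes $p-\lambda w$ over balanced selections, and $\lambda(f^r-w(B))\le2P$. In this last case, $p(B)\le OPT\le p(B)+2P$.*

***Proof*** If a device has no option, or more than $K$ devices have no idle option, the instance is infeasible. Otherwise, for a given price $\lambda$, a balanced maximizer is found by sorting. Take the best non-idle option of each device that has one. Activate the devices without an idle option, and fill the remaining subchannels with the devices that gain most over their idle option.

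At price $H+1$, a maximizer has minimum weight. If it is infeasible, so is the instance. At price $1/(H+1)$, a maximizer has maximum profit. If it is feasible, it is optimal.

Otherwise, bisection gives prices $\lambda_1<\lambda_2$ less than $H^{-2}$ apart, with an infeasible maximizer $B_1$ and a feasible maximizer $B_2$. The breakpoints of $\lambda\mapsto\max(p-\lambda w)$ are fractions with denominators at most $H$, so at most one lies in $[\lambda_1,\lambda_2]$. Since $w(B_1)\ne w(B_2)$, there is exactly one, and both selections are maximizers there. It equals

$$\lambda=\frac{p(B_1)-p(B_2)}{w(B_1)-w(B_2)}.$$

Split the differences between $B_2$ and $B_1$ into exchanges. An exchange either changes one device without changing its count, or activates one device and idles another. Each exchange preserves balance, so none increases $p-\lambda w$. Their effects sum to zero, so each effect is zero.

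Apply the exchanges to $B_2$ one at a time. Let $B'$ be the first infeasible selection, and $B$ its predecessor. Then

$$\lambda(f^r-w(B))<\lambda(w(B')-w(B))=p(B')-p(B)\le2P.$$

Every feasible $S$ therefore satisfies $p(S)\le p(B)+\lambda(w(S)-w(B))\le p(B)+2P$. □

Suppose now that the algorithm reaches step 2, so $\delta<2P$. Fix an optimal selection $S^*$. After the subtraction, Lemma 1 gives

$$0\le p(S^*)\le2P,\qquad \lambda W\le2P,\qquad \phi(S)\le0\ \text{ for every balanced }S.\tag{5}$$

**Lemma 2** *With probability at least $1-1/(2T)$, both of the following hold.*

*(a) Every bucket has a trial in which no leaf contains two devices changed in $S^*$.*

*(b) Every node $u$ satisfies $|k(S_u^*)|\le C_u$ and $|p(S_u^*)|\le X_u-20hP$.*

***Proof*** A changed device is active in $B$ or in $S^*$, so there are at most $2K$ of them. Let $p_i$ be the profit difference on device $i$. The original profits have one sign, so $\sum_i|p_i|$ is at most the sum of the absolute original profits of $B$ and $S^*$. By Lemma 1, this is at most $V$. Hence $\sum_ip_i^2\le PV$.

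We use Bernstein's inequality in the following form. Suppose a sum of independent variables has variance at most $\sigma^2$, and each term is within $b$ of its mean. Then the sum deviates from its mean by more than $\sigma\sqrt{2L}+bL$ with probability at most $2e^{-L}$.

Let $u$ be in the upper tree. The sum $k(S_u^*)$ has mean zero and variance at most $2K\alpha_u$, with $b=1$. The sum $p(S_u^*)$ has mean in $[0,2P]$ and variance at most $\alpha_uPV$, with $b=P$. Thus (b) fails at $u$ with probability at most $4e^{-L}$.

The number of changed devices in a bucket has mean and variance at most one. Since $L\ge7$, it is at most $2L$ except with probability $2e^{-L}$. In that case, (b) holds throughout the bucket's trials. Each trial then has a collision with probability at most $\binom{2L}{2}/s\le1/2$, so all trials fail with probability at most $2^{-L}$.

The upper tree has fewer than $2m$ nodes, and $m<4T$. The total failure probability is at most $11m2^{-L}\le1/(2T)$. □

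We next regard a selection as a point $(w,p)$ in the plane, and extend $w,p,\phi$ linearly to segments. Every member of a class is close to a segment between two candidates. The error is large only if the corresponding point is far from both ends of that segment.

**Lemma 3** *Let $S$ belong to a class at resolution $\ell$. There are candidates $A,A'$ from this class and a point $Y$ on the segment $AA'$ such that $w(Y)=w(S)$ and*

$$p(S)-p(Y)\le\eta_\ell\min\big\{|\phi_\ell(Y)-\phi_\ell(A)|,\ |\phi_\ell(Y)-\phi_\ell(A')|\big\}.\tag{6}$$

***Proof*** A slope $\Delta\phi_\ell/\Delta w$ between two members of the class is either zero or has absolute value in $[H^{-2},2H]$. This interval lies strictly between $2^{-z}$ and $2^z$.

Let $A_\theta$ be the candidate for price $\theta$. By the slope bound, the smallest price in $\Theta_\ell$ selects a member of maximum weight, and the largest selects one of minimum weight. If $w(A_\theta)=w(S)$ for some $\theta$, take $A=A'=Y=A_\theta$. The left side of (6) is then nonpositive.

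Otherwise, there are consecutive prices $\theta<\theta'$ whose candidates $A=A_\theta$ and $A'=A_{\theta'}$ satisfy $w(A')<w(S)<w(A)$. Let $Y$ be the point of $AA'$ of weight $w(S)$. Let $\sigma$ be the slope of $\phi_\ell$ against $w$ on this segment.

The optimality of $A$ and $A'$ gives $\theta\le\sigma\le\theta'$. Put $e=p(S)-p(Y)=\phi_\ell(S)-\phi_\ell(Y)$. Comparing $S$ with the two candidates gives

$$e\le(\sigma-\theta)(w(A)-w(S)),\qquad e\le(\theta'-\sigma)(w(S)-w(A')).$$

If one of the two prices is zero, then $|\sigma|\le2^{-z}$, so $\sigma=0$ and $e\le0$. Otherwise they have the same sign, and $\theta'-\theta\le\eta_\ell|\sigma|$. The two inequalities then give (6). □

Assume that the event of Lemma 2 occurs. For the analysis, attach to each bucket one trial satisfying (a). The result is a complete binary tree of height $h$.

The next lemma is the central step. A node with a large error in Lemma 3 can move in both directions along its segment. Such nodes can absorb the rounding of longer segments, which allows the remaining nodes to use a finer price grid.

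**Lemma 4** *Let $1\le t\le h$. Let $S$ be feasible, with $p(S)\ge-\delta$, and suppose its restriction to each node of height $t-1$ is in that node's list. Then there is a feasible $S'$ such that:*

*(a) its restriction to each node of height $t$ is a candidate of that node;*

*(b) $p(S')\ge p(S)-\delta/h$;*

*(c) every node $u$ of height at least $t$ has $k(S'_u)=k(S_u)$ and $|p(S'_u)-p(S_u)|\le20P$.*

***Proof*** Throughout, $v$ ranges over the nodes of height $t$, ordered from left to right. Let $r_v\ge0$ be the largest amount by which $\phi(S_v)$ can be increased by choosing another selection on $v$ with the same count. Making all these replacements gives a balanced selection. By (5),

$$\sum_vr_v\le-\phi(S)=\lambda w(S)-p(S)\le2P+\delta\le4P.\tag{7}$$

*Step 1: assigning resolutions.* Scan the nodes, starting with $\ell=0$. At node $v$, apply Lemma 3 to $S_v$ at the current resolution. This gives a segment and a point $Y_v$ on it. Let the *room* $a_v$ be the smaller of the profit distances from $Y_v$ to the two endpoints. The segment spans less than $2g_\ell$ in profit, so $a_v\le g_\ell$.

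The nodes treated at resolution $\ell$ form *block* $\ell$. If $\ell<J$ and the total room of the block has reached $4g_\ell$, continue the scan at resolution $\ell+1$. Writing $R_\ell$ for the total room of block $\ell$, we have

$$R_\ell\le5g_\ell\ \text{ for }\ell<J,\qquad R_{\ell-1}\ge2g_\ell\ \text{ if }\ell\ge1\text{ and block }\ell\text{ is nonempty}.\tag{8}$$

*Step 2: the cost of replacing $S_v$ by $Y_v$.* The weights do not change. Put $e_v=p(S_v)-p(Y_v)$, which also equals $\phi(S_v)-\phi(Y_v)$.

In a block $\ell<J$, inequality (6) gives $e_v\le\eta_\ell a_v$. By (8), the positive errors in this block sum to at most $5\gamma/2$.

At every resolution, both endpoints have the same count as $S_v$, so their values of $\phi$ are at most $\phi(S_v)+r_v$. In particular, $e_v\ge-r_v$.

In block $J$, use the endpoint with the larger value of $\phi$ in (6). This gives $e_v\le\eta_J(r_v+e_v)$, and hence $e_v\le2\eta_Jr_v$. By (7), the positive errors in block $J$ sum to at most $8\eta_JP=4\gamma$.

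All positive errors together are therefore at most $(5J/2+4)\gamma\le\delta<2P$. The negative errors have total magnitude at most $4P$. Consequently, over any set of nodes, this replacement changes the total profit by at most $4P$.

*Step 3: rounding to endpoints.* If the endpoints of a segment have equal profit, move its point to an endpoint of least weight. Such a node has zero room and is not moved again. On every other segment, weight is an affine function of profit. Call a point *interior* if it is not an endpoint.

Process the nonempty blocks in decreasing order of $\ell$, with two operations on each.

(i) Sweep block $\ell$ from left to right, holding at most one interior point. On meeting a second one, change the profit of one point by $\tau$ and that of the other by $-\tau$. The change in total weight is linear in $\tau$. Choose a sign for which it is nonpositive, and move until one point reaches an endpoint. After the sweep, the block has at most one interior point.

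(ii) Suppose an interior point remains and $\ell\ge1$. Change its profit by $\tau$, and change the profit of each $Y_v$ in block $\ell-1$ by $-\tau a_v/R_{\ell-1}$. The points of positive room in that block have not yet moved. By (8), they stay on their segments for $|\tau|\le2g_\ell$. Total profit is unchanged, and the change in weight is again linear in $\tau$. Choose a sign for which it is nonpositive, and move until the remaining point of block $\ell$ reaches an endpoint. This requires $|\tau|\le2g_\ell$.

If instead $\ell=0$, move the remaining point to an endpoint of least weight. This loses at most $2\gamma$ in profit.

All points are now candidates, and their union is a selection $S'$. No count has changed and total weight has not increased, so $S'$ is feasible and (a) holds. By (4), the total loss is at most $(5J/2+6)\gamma\le\delta/h$. This proves (b).

*Step 4: the effect on subtrees.* Fix a prefix of the left-to-right order. In operation (i), only transfers across its boundary change its total profit. All these transfers involve the one point held when the sweep crosses the boundary, so their net effect is at most $2g_\ell$. Operation (ii) also changes the profit of the prefix by at most $2g_\ell$.

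Step 3 therefore changes each prefix by at most $\sum_\ell4g_\ell<8P$, and each interval of nodes by less than $16P$. The nodes of height $t$ below $u$ form an interval. Adding the bound $4P$ from Step 2 proves (c). □

The theorems refer to the original profits, before the subtraction of $B$.

**Theorem 1** *Suppose the instance is feasible, all profits have the same sign, and $P\le5|OPT|$. FPTAS-ALLOC always returns a feasible selection. With probability at least $1-1/(2T)$, its profit is at least $OPT-\epsilon|OPT|$.*

***Proof*** All totals are stored exactly, so the output is feasible. Lemma 1 gives $V\le2|OPT|+6P\le32|OPT|$, and thus $\delta\le\epsilon|OPT|$. It suffices to bound the loss by $\delta$. If the algorithm stops in step 1, this follows from Lemma 1.

Otherwise, assume the event of Lemma 2 and use the shifted values. We claim that for each $t=0,\dots,h$ there is a feasible $S^t$ such that:

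- its restriction to each node of height $t$ is in that node's list;
- $p(S^t)\ge p(S^*)-t\delta/h$;
- every node $u$ of height at least $t$ has $k(S_u^t)=k(S_u^*)$ and $|p(S_u^t)-p(S_u^*)|\le20tP$.

For $t=0$, take $S^0=S^*$ and use Lemma 2(a). Given $S^{t-1}$, we have $p(S^{t-1})\ge-\delta$ by (5), so Lemma 4 applies. Its output $S^t$ has the second and third properties. By the third property and Lemma 2(b), its restriction to each node $u$ of height $t$ has $|k|\le C_u$ and $|p|\le X_u$. These candidates are therefore kept, which gives the first property.

The root list contains $S^h$, whose loss is at most $\delta$. □

**Theorem 2** *If the instance is feasible and $OPT\ne0$, FPTAS-ALLOC runs in time*

$$\tilde O\!\left(T+\Big(1+\frac{KP}{|OPT|}\Big)\epsilon^{-\rho}\right).$$

***Proof*** The reference allocation, the random grouping and the leaf lists take time $\tilde O(T)$. Since $P/\delta\le16/\epsilon$, the minimality of $J$ gives $J=O(\log(2T/\epsilon))$ and $1/\gamma=\tilde O(1/\delta)$.

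Consider an internal node $u$, and put $n_u=C_uX_u/\gamma$. Its children's lists lie within the bounds $C_u$ and $X_u$. Since $g_\ell\le P\le X_u$, there are $O(n_u2^{-\ell})$ possible indices at resolution $\ell$.

For each child and each index, build the convex hull of the corresponding points $(w,\phi_\ell)$. This takes time near-linear in the size of the child's list. For any price $\theta$, the best value of $\phi_\ell-\theta w$ at that index can then be found by binary search.

Flatten the two-dimensional indices, padding rows to prevent carries. The candidates for $\theta$ are then the maximizing pairs of one $(\max,+)$-convolution of length $O(n_u2^{-\ell})$. After clearing a common denominator, its entries have $O(\log(2TM/\epsilon))$ bits. Since $|\Theta_\ell|=O(z2^\ell)$ and $\rho\ge1$, the node has $\tilde O(n_u)$ candidates, which are found in time

$$\tilde O\Big(\sum_{\ell=0}^J2^\ell(n_u2^{-\ell})^\rho\Big)=\tilde O(n_u^\rho).$$

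On a level of the upper tree with $b\le m<4K$ nodes,

$$n_u=\tilde O\left(\frac{\sqrt{KPV}}{b\,\delta}+\frac{P}{\delta}\sqrt{\frac Kb}\right).$$

Because $1\le\rho\le2$, the level costs

$$\tilde O\left(\Big(\frac{\sqrt{KPV}}{\delta}\Big)^\rho+K\Big(\frac P\delta\Big)^\rho\right)
=\tilde O\left(\Big[\Big(\frac{KP}{V}\Big)^{\rho/2}+K\Big(\frac PV\Big)^\rho\Big]\epsilon^{-\rho}\right).$$

The trials have $\tilde O(m)$ nodes in total, each with the bounds for $b=m$, so the same estimate covers them. Since $P\le V$ and $|OPT|\le V$, the expression in square brackets is at most $1+2KP/|OPT|$. There are logarithmically many levels.

Each candidate is stored by its totals and two pointers. The output can therefore be recovered in time $\tilde O(T)$. □

**Definition 1** A *randomized FPTAS* runs in time polynomial in the input length and $1/\epsilon$. On a feasible instance it always returns a feasible solution, whose relative error is at most $\epsilon$ with probability at least $1/2$.

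Keeping the best result of independent runs reduces the failure probability exponentially.

**Theorem 3** *For integer data, the saving problem has a randomized FPTAS with success probability at least $1-1/(2T)$ and running time $\tilde O(T+\Gamma\epsilon^{-\rho})$, where*

$$\Gamma=\min\{KE_{\max}/OPT,\ E_{\max}/E_{\min}\}\le K.$$

***Proof*** If no task remains after the deletions, offloading nothing is optimal. Otherwise $P=E_{\max}\le OPT\le KE_{\max}$, because each remaining task is feasible alone. Theorems 1 and 2 give the approximation guarantee and the bound with $KE_{\max}/OPT$.

For the other bound, first apply Lemma 1. Unless it solves the instance, it gives $U=p(B)+2P$ with $OPT\le U\le3\,OPT$. No feasible allocation offloads more than $U/E_{\min}$ tasks. We may thus replace $K$ by $K'=\min\{K,\lfloor U/E_{\min}\rfloor\}$ without changing the feasible allocations. Then $K'E_{\max}/OPT\le3\Gamma$. □

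**Theorem 4** *For integer data, FPTAS-MAMEC decides the feasibility of IP-MAMEC without error. If the optimum energy is $E^*$, it returns an allocation satisfying (2) and (3), whose energy is at most $(1+\epsilon)E^*$ with probability at least $1-1/(2T)$. Its running time is $\tilde O(T+\Gamma'\epsilon^{-\rho})$, where*

$$\Gamma'=1+K\min\Big\{1,\ \max_{i,j}|E_{ij}^s|/E^*\Big\}\le K+1.$$

***Proof*** The last value of $D$ keeps all options, so Lemma 1 decides feasibility. Suppose the instance is feasible. For the power of two $D$ with $E^*\le D<2E^*$, an optimal selection survives and $P\le D$. Hence $E^*\le\hat E\le E^*+2D\le5E^*$.

Step 4 therefore preserves the optimum and leaves $P\le5E^*$. Also, $P\le2\max_{i,j}|E_{ij}^s|$, since two options of a device differ in the placement of at most two tasks. Apply Theorems 1 and 2 with $OPT=-E^*$. The preliminary runs take time $\tilde O(T)$. □

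**Remark.** Convolution is already present in instances with $K=3$ and $\Gamma<2$, by a version of the standard reduction to knapsack [19]. Take integer sequences $a,b$ of length $n$ and $c$ of length $2n-1$, indexed from zero. Let the integer $D$ exceed three times the largest absolute entry. Give three devices tasks with the (saving, demand) pairs

$$(3n+i,\ D(3n+i)+a_i),\qquad(3n+j,\ D(3n+j)+b_j),\qquad(5n-l,\ D(5n-l)-c_l),$$

and set $f^r=11nD$. No feasible saving exceeds $11n$, and this value is attained exactly when $a_i+b_j\le c_{i+j}$ for some $i,j$. Approximation with $\epsilon=1/(12n)$ therefore solves this decision version of $(\min,+)$-convolution.

## Conclusion and Future Work

For integer data, we replaced the approximation scheme of [1] by a randomized FPTAS with running time $\tilde O(T+\Gamma\epsilon^{-1.834})$, where $\Gamma\le K$. We also extended the guarantee to total energy under all deadline constraints. When $\Gamma$ is polylogarithmic, our bound matches that of [3] for ordinary knapsack up to logarithmic factors, for any number of subchannels and tasks per device.

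We leave open whether the factor $\Gamma$ can be removed on all instances, and whether the random grouping can be made deterministic at the same cost.

#### Abbreviations

MEC: Mobile edge computing; MAMEC: Multi-task allocation in mobile edge computing; FPTAS: Fully polynomial time approximation scheme.
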